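\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Dia}{Dia}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}

\title{Channel Capacity Governs Model Auditing with Finite Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
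An auditor who trains a two-layer neural network to recover a sensitive attribute, and fails, would like to conclude that every adversary fails. Known guarantees of this kind involve the Barron constant of an unknown conditional expectation. We remove this constant for all models whose output is protected by additive Gaussian noise. If $\CC$ is the Shannon capacity of the noisy release, then $\exp(\mathrm{poly}(\CC,\log(1/\epsilon)))$ neurons come within $\epsilon$ of the minimum mean square error, regardless of the data distribution, the dimension and the diameter of the output. For outputs clipped to norm $R$, $\exp(O(R^2\log^3(R/\epsilon)))$ neurons suffice, and $\exp(R^2/2-O(R))$ are necessary in high dimension. Every model requires $\exp(\CC-O(\sqrt{\CC}))$ neurons, up to a factor polynomial in the dimension and logarithmic in the diameter, and this exponent is attained for the probability of error. For the squared-loss, no bound polynomial in $e^{\CC}$ and $1/\epsilon$ exists: on mixtures of $N$ unit Gaussians, the width needed for accuracy $1/N$ is quasi-polynomial in $N$ but not polynomial.
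\end{abstract}

\section{Introduction}

The outputs of a trained model can reveal who was in its training set, or attributes that it was never meant to predict \cite{shokri,song}. Such leakage is usually measured by training a neural network to exploit it. A successful attack settles the matter. An unsuccessful one does not, since a larger network might have done better.

Diaz, Kairouz, Liao and Sankar \cite{dkls} asked when the failure of such a \emph{finite adversary} is conclusive. They showed that the training loss of a two-layer network with $k$ neurons exceeds the loss of the best possible adversary by at most a sampling term plus a term of order $\Dia\cdot C_\eta/\sqrt{k}$. Here $\Dia$ is the diameter of the output space, and $C_\eta$ is the Barron constant of the conditional expectation $\eta$ of the sensitive variable given the output. To make $C_\eta$ finite, they proposed adding Gaussian noise to the output and truncating it.

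The constant $C_\eta$, however, depends on the data distribution, which is exactly what the auditor does not know. It was later controlled for one-dimensional noisy outputs \cite{dks}. More recent work regards it as infeasible to compute in general, and turns to linear adversaries and specific distributions \cite{wsds}. This leaves open whether the auditor can choose a sufficient width by looking at the model alone, and what that width is.

\subsection{Contributions}

Suppose that a model $g$ takes values in a compact set $\K\subset\R^q$ and releases $T=g(U)+Z$, where $Z$ is standard Gaussian. Let $k^*(\K,\epsilon)$ be the least width at which two-layer networks come within $\epsilon$ of the optimal squared-loss for \emph{every} data distribution. Let $\CC$ be the capacity of the Gaussian channel with inputs in $\K$. We prove the following, with $c$ an absolute constant.

\begin{enumerate}
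\item If $\K$ lies in a ball of radius $R\geq1$, then $\log k^*\leq cR^2\log^3(R/\epsilon)$ in every dimension (Theorem~\ref{Thm:Ball}). This is optimal up to the logarithmic factor, since a high-dimensional ball requires $\log k^*\geq R^2/2-cR$.
\item For every $\K$, we have $\log k^*\leq c\,(\CC+\log(1/\epsilon))^{13}$ (Theorem~\ref{Thm:General}). Neither the dimension nor the diameter appears.
\item For every $\K$, if $kq^2\log(2+\Dia(\K))\leq e^{\CC-O(\sqrt{\CC})}$, then there is a distribution under which the sensitive variable is almost perfectly recoverable and all networks of width $k$ are almost useless. For the probability of error, width $e^{\CC+O(\sqrt{\CC})}$ always suffices (Theorem~\ref{Thm:Capacity}).
\item On an explicit mixture of $N+1$ unit Gaussians, accuracy $1/N$ requires $N^{\Omega(\log N/\log\log N)}$ neurons, however large the weights are (Theorem~\ref{Thm:Mixture}). Hence the quasi-polynomial form of the second bound is unavoidable.
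\end{enumerate}

The first two bounds give distribution-free certificates for the same statistic that is used in \cite{dkls} (Corollary~\ref{Cor:Audit}). They are out of reach of a guarantee of the form $B/\sqrt{k}$. On the mixture above, any such guarantee has $B\geq\exp(N^{1/5})$, whereas the first bound needs only $N^{O((\log\log N)^3)}$ neurons at fixed accuracy.

The difficulty is that $\eta$ is a ratio of two mixtures, and a two-layer network cannot divide. We proceed in two stages. Within a ball, we approximate $\eta$ by a polynomial of degree $O(R^2\log^2(R/\epsilon))$ and write it as a combination of ridge functions whose total weight does not depend on $q$. We then glue the local approximations together. Since they can be enormous away from their own balls, we multiply them by cutoffs that vanish \emph{exactly} on all but a negligible part of the distant data.

\subsection{Related Work}

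The closest works are \cite{dkls,dks,wsds}; the first two rest on the approximation theorem of Barron \cite{barron}. The number of \emph{samples} needed to estimate or certify quantities after Gaussian smoothing is studied in \cite{goldfeld,gitiaux,hore}. In particular, Gitiaux and Rangwala \cite{gitiaux} certify demographic parity with a plug-in classifier built from $O(e^{R^2}/\epsilon^2)$ samples. Theorem~\ref{Thm:Capacity}(a) uses this classifier together with the soft covering argument of \cite{hanverdu}. A classifier only needs the sign of the numerator of $\eta$, so this approach does not address the squared-loss of a two-layer network.

Gatmiry, Kelner and Lee \cite{gkl} and Chen, Kontonis and Shah \cite{cks} approximate posterior means of Gaussian mixtures by piecewise polynomials. For priors supported on a union of balls of radius $R$, the degree in \cite{gkl} is of order $(R^6+\log^3(1/\epsilon))\log^4(1/\epsilon)$ and the pieces are Voronoi cells. These approximants are not two-layer networks, and their size grows with the dimension. We borrow from \cite{gkl} the idea of bounding iterates of the Ornstein--Uhlenbeck operator on a posterior mean.

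Lower bounds for two-layer networks are known for radial functions \cite{eldanshamir} and, with bounded weights, for the maximum function \cite{srv}. The latter resembles the example in Theorem~\ref{Thm:Mixture}. Our proofs also adapt several classical devices: functional calculus through the wave equation \cite{cgt}, probabilistic polynomials for the OR function \cite{abfr}, the Gaussian proof of the dual Sudakov inequality \cite{lt}, the counting of sigmoid networks on a grid \cite{bw}, and the method of partial derivatives \cite{nw}.

\section{Preliminaries}

Logarithms are natural, $[N]=\{1,\ldots,N\}$, $\|\cdot\|$ is the Euclidean norm, and $\sgn(0)=1$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We write $\|f\|_{P,\alpha}$ for the $L^\alpha(P)$ norm, $\gamma_x$ for the law $\mathcal{N}(x,{\rm I}_q)$ and for its density, and $\gamma=\gamma_0$. Throughout, $Z\sim\gamma$ is independent of all other variables and $G\sim\mathcal{N}(0,1)$.

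As in \cite{dkls}, $\Hk$ is the class of functions
\begin{equation}
h(t)=w_0+\sum_{i=1}^k w_i\,\sigma(a_i\cdot t+b_i),\qquad \sigma(u)=\frac{1-e^{-u}}{1+e^{-u}},
\end{equation}
with arbitrary $a_i\in\R^q$ and $b_i,w_i\in\R$. This class is invariant under invertible affine changes of $t$.

Let $\He_m$ be the monic Hermite polynomial of degree $m$, so that $\He_m'=m\He_{m-1}$ and $|\He_m(u)|\leq(|u|+\sqrt m)^m$. Let $J_m$ be the orthogonal projection of $L^2(\gamma)$ onto the Hermite polynomials of total degree $m$. The Ornstein--Uhlenbeck operator $\A=-\Delta+t\cdot\nabla$ equals $\sum_m mJ_m$, and we set $F(\sqrt{\A})=\sum_mF(\sqrt m)J_m$ for bounded $F$. Call a function \emph{tame} if it is smooth and all its derivatives have polynomial growth. For tame $f$ and a signed measure $\nu$ on the unit sphere, Gaussian integration by parts shows that
\begin{equation}
\label{eq:Stroock}
\frac{\E\nabla^mf(Z)}{m!}=\int v^{\otimes m}\dd\nu(v)\quad\Longrightarrow\quad J_mf(t)=\int\He_m(v\cdot t)\dd\nu(v).
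\end{equation}

The next three propositions are known. The first collects hypercontractivity \cite{janson}, Gaussian isoperimetry \cite{lt}, and Ehrhard's inequality for the sublevel sets of a convex function \cite{ehrhard}.

\begin{proposition}
\label{Prop:Gauss}
{\rm(a)} $\|J_mf\|_{\gamma,4}\leq3^{m/2}\|f\|_{\gamma,2}$.
{\rm(b)} If $K$ is closed and $\gamma(K)\geq1/2$, then $Z$ is within distance $\sqrt{2u}$ of $K$ with probability at least $1-e^{-u}$.
{\rm(c)} If $\varphi:\R^q\to\R$ is convex, then $\varphi(Z)$ has the law of $\psi(G)$ for some nondecreasing convex $\psi:\R\to\R$.
\end{proposition}

For compact $\K\subset\R^q$, let $\CC(\K)=\max I(X;X+Z)$, where $X$ ranges over random variables with values in $\K$. Let $P^*$ be an optimal input law, $p^*$ its output density, and $\imath(x,t)=\log(\gamma_x(t)/p^*(t))$. We need the saddle point property of capacity and Shannon's random coding bound, see \cite{pw}.

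\begin{proposition}
\label{Prop:Shannon}
{\rm(a)} $\E\,\imath(x,x+Z)\leq\CC(\K)$ for all $x\in\K$, with equality for $P^*$-almost all $x$.
{\rm(b)} For all $M\in\mathbb{N}$ and $\tau\in\R$, there are $x_1,\ldots,x_M\in\K$ such that a uniform index $J\in[M]$ can be decoded from $x_J+Z$ with error probability at most $\PP(\imath(X,X+Z)\leq\tau)+(M-1)e^{-\tau}$, where $X\sim P^*$.
\end{proposition}

The third is Warren's bound, in the form given in \cite[Ch.~8]{ab}.

\begin{proposition}
\label{Prop:Warren}
If $Q_1,\ldots,Q_M$ are real polynomials of degree at most $d$ in $W\leq M$ variables, then $(\sgn Q_1,\ldots,\sgn Q_M)$ takes at most $2(2eMd/W)^W$ values.
\end{proposition}

For a real function of the form $f(t)=\int e^{{\rm i}\omega\cdot t}\dd\nu(\omega)$, with $\nu$ a complex measure, define
\begin{equation}
\|f\|_\B:=\int(1+\|\omega\|)\dd|\nu|(\omega).
\end{equation}
This norm is translation invariant, dominates $\sup|f|$, and satisfies $\|f_1f_2\|_\B\leq\|f_1\|_\B\|f_2\|_\B$. For a unit vector $v$ and a smooth, compactly supported $\phi:\R\to\R$, the Cauchy--Schwarz inequality and Plancherel's theorem give
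\begin{equation}
\label{eq:RidgeNorm}
\|t\mapsto\phi(v\cdot t)\|_\B\leq c\left(\|\phi\|_{L^2(\R)}+\|\phi''\|_{L^2(\R)}\right).
\end{equation}
The following variant of Barron's theorem replaces the diameter by a covering number.

\begin{lemma}
\label{Lem:Barron}
Let $X$ take values in $N$ balls of radius $R$, let $T=X+Z$, and let $\|f\|_\B\leq\Lambda$, where $\Lambda\geq1\geq\epsilon>0$. Then $\|f-h\|_{P_T,2}\leq\epsilon$ for some $h\in\Hk$ with $k\leq(cN(R+1)\Lambda/\epsilon)^4$.
\end{lemma}

\begin{proof}
Write $f(t)=\int\cos(\omega\cdot t+b_\omega)\dd|\nu|(\omega)$ and let $a=3\Lambda/\epsilon$. For $\omega\neq0$, Chebyshev's inequality shows that, with probability at least $1-a^{-2}$, $\omega\cdot T$ lies in a union $I_\omega$ of $N$ intervals of length $2\|\omega\|(R+a)$. Hence replacing $\cos(u+b_\omega)$ by $\cos(u+b_\omega)\one\{u\in I_\omega\}$ changes $f$ by at most $\Lambda/a=\epsilon/3$ in $L^2(P_T)$.

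The new profile has total variation at most $2N(R+a)(1+\|\omega\|)$. Thus the new function is, almost everywhere, a constant plus a signed mixture of halfspace indicators with total mass at most $V=2N(R+a)\Lambda$. Sampling $k=\lceil9V^2/\epsilon^2\rceil$ indicators from this mixture gives expected squared error at most $V^2/k\leq(\epsilon/3)^2$. Finally, since $T$ has a density, each indicator is an $L^2(P_T)$ limit of elements of $\mathcal{H}_1$.
\end{proof}

\section{Problem Setup and Motivation}

\subsection{General Setup}

Let $S\in\{\pm1\}$ be a sensitive variable, $U$ a feature vector, and $g$ a possibly randomized model with values in a compact set $\K\subset\R^q$. The release is
\begin{equation}
T=X+Z,\qquad X=g(U).
\end{equation}
By affine invariance, this covers Gaussian noise with any nonsingular covariance. In membership inference, $S$ indicates whether the record $U$ was used for training and $X$ is a vector of scores. In feature leakage, $S$ is a protected attribute and $X$ is a learned representation. The auditor knows $\K$, but nothing about the law of $(S,X)$.

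Let $L(h)=\E(h(T)-S)^2$, and let $L_{\mathcal{S}_n}(h)$ be the corresponding average over an i.i.d.\ sample $\mathcal{S}_n=\{(S_i,T_i):i\in[n]\}$. The losses of the best adversary and of the finite adversary are
\begin{equation}
\LL:=\inf_{h\text{ measurable}}L(h),\qquad \LL_{k,\mathcal{S}_n}:=\inf_{h\in\Hk}L_{\mathcal{S}_n}(h).
\end{equation}
With $\eta(t)=\E(S|T=t)$, we have $L(h)-\LL=\|h-\eta\|_{P_T,2}^2$. We define $k^*(\K,\epsilon)$ as the least $k\geq1$ such that, for every law of $(S,X)$ on $\{\pm1\}\times\K$, some $h\in\Hk$ satisfies $L(h)-\LL\leq\epsilon$.

\subsection{From Width to Certificates}

Let $\epsilon,\delta\in(0,1)$ and $k\geq k^*(\K,\epsilon^2\delta/50)$. Then, for every data distribution and every $n$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:Certificate}
\LL_{k,\mathcal{S}_n}-\LL\leq\epsilon+\sqrt{\frac{8\log(2/\delta)}{n}}.
\end{equation}
To see this, fix $h\in\Hk$ with $\|h-\eta\|_{P_T,2}^2\leq\epsilon^2\delta/50$. By Markov's inequality, with probability at least $1-\delta/2$ the empirical $L^2$ distance between $h$ and $\eta$ is at most $\epsilon/5$. Since $|S-\eta(T)|\leq2$, this implies $L_{\mathcal{S}_n}(h)\leq L_{\mathcal{S}_n}(\eta)+\epsilon$. Hoeffding's inequality for $L_{\mathcal{S}_n}(\eta)$ now gives \eqref{eq:Certificate}.

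{\bf Remark.} Let $\bar h$ denote $h$ clipped to $[-1,1]$. Clipping never increases the loss, and the clipped class has finite pseudo-dimension \cite[Chs.~8 and 14]{ab}. By the uniform law of large numbers, $\liminf_n\LL_{k,\mathcal{S}_n}\geq\inf_{h\in\Hk}L(\bar h)\geq\LL$ almost surely. Hence the lower bound on $\LL$ given by \eqref{eq:Certificate} is asymptotically tight to within $\epsilon$.

\section{Main Results}

We first bound $k^*$ when $\K$ lies in one ball, and then for arbitrary $\K$. We finish by showing that the dependence on capacity is necessary.

\subsection{Clipped Representations}

\begin{theorem}
\label{Thm:Ball}
If $\K\subset\R^q$ lies in a ball of radius $R\geq1$ and $0<\epsilon\leq1/2$, then
\begin{equation}
\log k^*(\K,\epsilon)\leq cR^2\log^3(R/\epsilon).
\end{equation}
\end{theorem}

The theorem follows from the next lemma. Its error bound is relative, and holds under every shifted Gaussian. Both features are needed in Section~\ref{Sec:General}.

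\begin{lemma}
\label{Lem:Local}
Let $r\geq1$ and $0<\delta\leq1/2$, and let $(S,X)$ be any pair with $|S|\leq1$ and $\|X\|\leq r$. Put $\eta(t)=\E(S|X+Z=t)$ and $\pi(t)=\E(S^2|X+Z=t)$. There is a function $f$ with $\log\|f\|_\B\leq cD\log D$, where $D=\lceil cr^2\log^2(r/\delta)\rceil$, such that
\begin{equation}
\label{eq:Local}
\E\left[(f-\eta)^2(z+Z)\right]\leq\delta^2\left(\E\,\pi(z+Z)+e^{-r^2}\right)\qquad\text{for all }\|z\|\leq r.
\end{equation}
\end{lemma}

\begin{proof}
Fix $z$, write $\|\cdot\|_z=\|\cdot\|_{\gamma_z,2}$, and let $\beta=\E\,\pi(z+Z)+e^{-r^2}$. The function $f$ will not depend on $z$.

\emph{Step 1: iterates of $\A$.} Given $t$, let $(s_1,x_1),(s_2,x_2),\ldots$ be independent draws from the posterior law of $(S,X)$, and let $\langle\cdot\rangle_t$ denote their expectation. With respect to the prior, the posterior has density $e^{x\cdot t-\|x\|^2/2}/M(t)$, where $M(t)$ is the normalizing constant. Differentiating this density and using induction, we obtain
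\begin{equation}
\label{eq:Replica}
\nabla^m\eta(t)=\langle s_1\,y_1\otimes\cdots\otimes y_m\rangle_t,\qquad y_i:=x_1+\cdots+x_i-ix_{i+1}.
\end{equation}
Since $\|y_i\|\leq2ir$, the function $\eta$ is tame.

By Jensen's inequality, $M(t)\geq e^{\bar x\cdot t-r^2/2}$ with $\bar x=\E X$. Therefore
\[
\langle e^{|x_1\cdot t|}\rangle_t\leq e^{r^2/2}\,\E_X\left[e^{(2X-\bar x)\cdot t}+e^{-\bar x\cdot t}\right].
\]
Now let $t\sim\gamma_z$. Under the joint law of $t$ and the posterior draws, we get $\E e^{|x_1\cdot t|}\leq2e^{8r^2}\leq e^{9r^2}$. So $|x_1\cdot t|$ is stochastically dominated by $9r^2$ plus a standard exponential variable, and
\begin{equation}
\label{eq:Moments}
(\E|y_i\cdot t|^p)^{1/p}\leq2i(9r^2+p),\qquad p\geq1.
\end{equation}

Define $\mathcal{D}_{a,b}=\sum_{i_1,\ldots,i_a}t_{i_1}\cdots t_{i_a}\partial_{i_1}\cdots\partial_{i_a}\Delta^b$. Fix $j\geq1$, let $B=52j^2r^2$, and suppose that $a+b\leq j$. By \eqref{eq:Replica}, $\mathcal{D}_{a,b}\eta$ is the posterior mean of $s_1\prod_{i\leq a}(y_i\cdot t)$ times $b$ inner products $y_i\cdot y_{i+1}$. Each of these is at most $(4jr)^2\leq B$ in absolute value. We apply Jensen's inequality, then H\"older's inequality with exponent $2r^2$ on $\prod_{i\leq a}(y_i\cdot t)^2$, and then \eqref{eq:Moments} with $p=4jr^2$. Since $|s_1|\leq1$, $\E s_1^2\leq\beta$ and $\beta\geq e^{-r^2}$, this gives
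\[
\|\mathcal{D}_{a,b}\eta\|_z^2\leq\beta^{1-1/(2r^2)}B^{2(a+b)}\leq2\beta B^{2(a+b)}.
\]
The product rule shows that
\[
\A\mathcal{D}_{a,b}=\mathcal{D}_{a+1,b}+a\mathcal{D}_{a,b}-\mathcal{D}_{a,b+1}-2a\mathcal{D}_{a-1,b+1}-a(a-1)\mathcal{D}_{a-2,b+1}.
\]
Give $\mathcal{D}_{a,b}$ the weight $B^{a+b}$. Starting from $\mathcal{D}_{0,0}$, each of $j$ applications of $\A$ multiplies the weighted sum of absolute coefficients by at most $3B$. Using $(2j)!\geq(2j/e)^{2j}$, we conclude that
\begin{equation}
\label{eq:Iterates}
\|\A^j\eta\|_z\leq\sqrt{2\beta}\,(3B)^j\leq\sqrt{2\beta}\,(2j)!\,(18r)^{2j}.
\end{equation}
The final bound also holds for $j=0$.

\emph{Step 2: a wave estimate.} We claim that, for tame $v$ and all $\tau\in\R$,
\begin{equation}
\label{eq:Wave}
\|\cos(\tau\sqrt{\A})v\|_z\leq e^{r|\tau|}\left(2\|v\|_z+r^{-2}\|\A v\|_z\right).
\end{equation}
For $b>0$, the weight $W=\min\{\gamma_z/\gamma,b\}$ is bounded and satisfies $\|\nabla W\|\leq rW$ almost everywhere. If $v$ is a polynomial, then so is $u=\cos(\tau\sqrt{\A})v$, and $\ddot u=-\A u$, where dots denote derivatives in $\tau$. Let
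\[
\mathcal{E}(\tau)=\int\left(\dot u^2+\|\nabla u\|^2+r^2u^2\right)W\dd\gamma.
\]
Integration by parts gives $\dot{\mathcal{E}}=-2\int\dot u\,\nabla u\cdot\nabla W\dd\gamma+2r^2\int u\dot uW\dd\gamma$, so $|\dot{\mathcal{E}}|\leq2r\mathcal{E}$. Hence
\[
r^2\int u^2W\dd\gamma\leq e^{2r|\tau|}\int\left(\|\nabla v\|^2+r^2v^2\right)W\dd\gamma.
\]
This extends to tame $v$, whose Hermite series converges in $L^2(\gamma)$ together with its gradient. We then let $b\to\infty$. Another integration by parts gives $\|\nabla v\|_z^2\leq\|v\|_z\|\A v\|_z+r\|v\|_z\|\nabla v\|_z$. Thus $\|\nabla v\|_z^2\leq2\|v\|_z\|\A v\|_z+r^2\|v\|_z^2$, and \eqref{eq:Wave} follows.

\emph{Step 3: a low-degree polynomial.} Let $\theta=1/(36r)$ and $0<\alpha\leq1/2$. Consider the even entire functions
\[
F(\xi)=e^{-\alpha\cosh(\theta\xi)},\qquad H(\xi)=\frac{1-F(\xi)}{\alpha\cosh(\theta\xi)}=\int_0^1e^{-u\alpha\cosh(\theta\xi)}\dd u.
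\]
On the strip $|{\rm Im}\,\xi|\leq2r$ we have ${\rm Re}\cosh(\theta\xi)\geq e^{\theta|{\rm Re}\,\xi|}/4$, so $|H(\xi)|\leq\min\{1,4e^{-\theta|{\rm Re}\,\xi|}/\alpha\}$ there. Shifting the contour in the Fourier transform shows that $H(\xi)=\int\check H(\tau)\cos(\tau\xi)\dd\tau$ for real $\xi$, with $|\check H(\tau)|\leq cr\log(1/\alpha)e^{-2r|\tau|}$. By \eqref{eq:Wave}, for tame $v$,
\begin{equation}
\label{eq:Multiplier}
\|H(\sqrt{\A})v\|_z\leq c\log(1/\alpha)\left(\|v\|_z+r^{-2}\|\A v\|_z\right).
\end{equation}
Expanding the hyperbolic cosine, we get
\[
\eta-F(\sqrt{\A})\eta=\alpha\sum_{j\geq0}\frac{\theta^{2j}}{(2j)!}H(\sqrt{\A})\A^j\eta.
\]
The series converges in $L^2(\gamma)$, because on the range of $J_m$ its partial sums are multipliers that increase to $1-F(\sqrt m)\leq1$. By Fatou's lemma, \eqref{eq:Iterates} and \eqref{eq:Multiplier},
\begin{equation}
\label{eq:Smoothing}
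\|\eta-F(\sqrt{\A})\eta\|_z\leq c\alpha\log(1/\alpha)\sqrt\beta\sum_{j\geq0}\frac{(j+1)^2}{4^j}\leq\frac\delta2\sqrt\beta,
\end{equation}
where we take $\alpha$ to be a small constant multiple of $\delta^2$.

If the constant in the definition of $D$ is large enough, then $e^{\theta\sqrt m}\geq6m/\alpha$ for all $m\geq D$, and so $F(\sqrt m)\leq e^{-3m}$. By Proposition~\ref{Prop:Gauss}(a), the polynomial $Q=\sum_{m\leq D}F(\sqrt m)J_m\eta$ satisfies
\begin{equation}
\label{eq:Tail}
\|F(\sqrt{\A})\eta-Q\|_{\gamma,4}\leq e^{-D}.
\end{equation}

\emph{Step 4: ridge functions.} The symmetrization of $y_1\otimes\cdots\otimes y_m$ equals $\frac1{m!}\E[\varepsilon_1\cdots\varepsilon_m(\sum_i\varepsilon_iy_i)^{\otimes m}]$, where the $\varepsilon_i$ are independent uniform signs. Moreover, $\|\sum_i\varepsilon_iy_i\|\leq2rm^2$. Since $\nabla^m\eta$ is symmetric, \eqref{eq:Stroock} and \eqref{eq:Replica} give
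\[
J_m\eta(t)=\int\He_m(v\cdot t)\dd\nu_m(v),
\]
where $\nu_m$ is a signed measure on the unit sphere with total variation at most $(2rm^2)^m/(m!)^2\leq(15r)^m\leq D^m$. This bound does not involve $q$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $f$ be obtained from $Q$ by replacing each $\He_m(u)$ with $\He_m(u)\chi(u/D)$. For $m\leq D$, this profile and its first two derivatives are bounded by $D^{cD}$. Hence $\|f\|_\B\leq D^{cD}$ by \eqref{eq:RidgeNorm}. By the Cauchy--Schwarz inequality,
\[
\|f-Q\|_{\gamma,4}\leq\sum_{m\leq D}D^m\left(\E\,\He_m(G)^8\;\PP(|G|>D)\right)^{1/8}\leq D^{cD}e^{-D^2/16}\leq e^{-D}.
\]
The same inequality gives $\|v\|_z\leq e^{r^2/4}\|v\|_{\gamma,4}$ for every $v$. Combining these bounds with \eqref{eq:Smoothing} and \eqref{eq:Tail}, we obtain
\[
\|f-\eta\|_z\leq\frac\delta2\sqrt\beta+2e^{r^2/4-D}\leq\delta\sqrt\beta.\qedhere
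\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Ball}]
Center the ball at the origin and apply Lemma~\ref{Lem:Local} with $r=R$ and $\delta=\epsilon/4$. Averaging \eqref{eq:Local} over $z\sim P_X$ gives $\|f-\eta\|_{P_T,2}\leq\epsilon/2$, and $\log\|f\|_\B\leq cR^2\log^3(R/\epsilon)$. Now apply Lemma~\ref{Lem:Barron} with $N=1$ and accuracy $\epsilon/2$.
\end{proof}

\subsection{General Representations}
\label{Sec:General}

A set of small capacity can have an arbitrarily large radius. The next theorem shows that the radius does not matter.

\begin{theorem}
\label{Thm:General}
Let $0<\epsilon\leq1/2$. If $\K\subset\R^q$ is covered by $N$ balls of radius $R$, then
\begin{equation}
\label{eq:Cover}
\log k^*(\K,\epsilon)\leq c\left(R^2+\log(N/\epsilon)\right)^{13}.
\end{equation}
Consequently, for every compact $\K\subset\R^q$,
\begin{equation}
\label{eq:CapacityBound}
\log k^*(\K,\epsilon)\leq c\left(\CC(\K)+\log(1/\epsilon)\right)^{13}.
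\end{equation}
\end{theorem}

We first construct the cutoff. What matters is that its failure probability is much smaller than the reciprocal of its norm.

\begin{lemma}
\label{Lem:Cutoff}
Let $X$ take values in $N$ balls of radius $R$, and let $T=X+Z$. Let $\ell\geq R^2+\log N$ be an integer larger than an absolute constant, and put $\rho=\ell^5$. Given unit vectors $v_1,\ldots,v_N$, let $\|t\|_*=\max_i|v_i\cdot t|$. There is a function $\kappa$ with $\log\|\kappa\|_\B\leq c\ell^9$ such that $\kappa(t)=1$ whenever $\|t\|_*\leq\rho$, and
\begin{equation}
\PP\left(\|T\|_*\geq2\rho,\ \kappa(T)\neq0\right)\leq e^{-\ell^{13}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\ell^{13}$ and $d=\ell^4/7$.

\emph{Step 1: a net for $T$.} The symmetric set $K=\{t:\|t\|_*\leq2\sqrt\ell\}$ satisfies $\gamma(K)\geq1-2Ne^{-2\ell}\geq1/2$. Let $\mathcal{Z}$ be a maximal subset of the Euclidean ball of radius $\sqrt{2u}$ about the origin whose points are more than $d/2$ apart in $\|\cdot\|_*$. With $\lambda=8\sqrt\ell/d$, the sets $\lambda z+K$ for $z\in\mathcal{Z}$ are disjoint. By the symmetry of $K$,
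\[
\gamma(\lambda z+K)=e^{-\lambda^2\|z\|^2/2}\int_K\cosh(\lambda z\cdot t)\dd\gamma(t)\geq\tfrac12e^{-\lambda^2u}.
\]
Hence $\log|\mathcal{Z}|\leq c\ell^6$. Let $\mathcal{Y}$ consist of all sums of a point of $\mathcal{Z}$ and one of the $N$ centers, so that $\log|\mathcal{Y}|\leq c\ell^6$. By Proposition~\ref{Prop:Gauss}(b), with probability at least $1-e^{-u}$ there is $y\in\mathcal{Y}$ with
\[
\|T-y\|_*\leq R+2\sqrt\ell+d/2\leq d.
\]
Call $y\in\mathcal{Y}$ \emph{far} if $\|y\|_*\geq2\rho-d$. Say that a function \emph{removes} $y$ if it vanishes on $\{t:\|t-y\|_*\leq d\}$. The probability bound holds as soon as $\kappa$ removes every far point.

\emph{Step 2: a random factor.} Let $m=2\ell$ and $\rho_a=\rho+3ad$ for $0\leq a\leq m$, so that $\rho_m\leq2\rho-d$. For $a<m$, let $\psi_a:\R\to[0,1]$ be smooth, with $|\psi_a''|\leq c$, such that $\psi_a(s)=0$ for $|s|\leq\rho_a+d$ and $\psi_a(s)=1$ for $|s|\geq\rho_a+2d$. Choose $a\in\{0,\ldots,m-1\}$ and $b\in[m+1]$ independently and uniformly. Put each $i\in[N]$ in a set $I$ independently with probability $2^{-b}$, and define
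\[
\phi(t)=1-\sum_{i\in I}\psi_a(v_i\cdot t).
\]
Then $\phi(t)=1$ if $\|t\|_*\leq\rho$. Applying \eqref{eq:RidgeNorm} to $1-\psi_a$ shows that $\log\|\phi\|_\B\leq c\ell$.

Fix a far point $y$ and let $n_a=|\{i:|v_i\cdot y|\geq\rho_a\}|$. Since $2^m>N\geq n_0\geq\cdots\geq n_m\geq1$, some $a<m$ satisfies $n_a\leq2n_{a+1}$. For this $a$, some $b\in[m+1]$ satisfies $1/4<n_a2^{-b}\leq1/2$. Given these values, consider the event that $I$ contains exactly one index counted by $n_a$, and that this index is also counted by $n_{a+1}$. Its probability is
\[
n_{a+1}2^{-b}(1-2^{-b})^{n_a-1}\geq1/16.
\]
On this event, if $\|t-y\|_*\leq d$, then one term of the sum in $\phi(t)$ equals $1$ and all the others vanish. Thus $\phi$ removes $y$ with probability at least $1/(16m(m+1))$.

Take the product of $\lceil16m(m+1)\log(2|\mathcal{Y}|)\rceil\leq c\ell^8$ independent copies of $\phi$. By the union bound, some realization $\kappa$ removes all far points. It satisfies $\log\|\kappa\|_\B\leq c\ell^9$.
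\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:General}]
Let $\ell$ be the least integer that exceeds both $R^2+\log(N/\epsilon)$ and a sufficiently large absolute constant. Put $\rho=\ell^5$. Let $\mu_1,\ldots,\mu_N$ be the centers of the balls, and let $J$ be the first index with $\|X-\mu_J\|\leq R$. Then $\eta=\sum_j\eta_j$, where $\eta_j(t)=\E(S\one\{J=j\}|T=t)$. For each $j$ we construct $f_j$ with
\begin{equation}
\label{eq:Goal}
\log\|f_j\|_\B\leq c\ell^{12}\log\ell,\qquad\|f_j-\eta_j\|_{P_T,2}^2\leq5e^{-4\ell}.
\end{equation}
Then $\sum_jf_j$ is within $3Ne^{-2\ell}\leq\epsilon/2$ of $\eta$, and Lemma~\ref{Lem:Barron} gives \eqref{eq:Cover}.

\emph{Step 1: pulling in the distant balls.} Fix $j$ and translate so that $\mu_j=0$. Choose unit vectors $v_i$ with $\mu_i=\|\mu_i\|v_i$, and let $\|\cdot\|_*$ and $\kappa$ be as in Lemma~\ref{Lem:Cutoff}. Define
\[
\mu_i'=\min\{\|\mu_i\|,3\rho\}\,v_i,\qquad X'=X-\mu_J+\mu_J',\qquad T'=X'+Z.
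\]
Let $p$ and $p'$ be the densities of $T$ and $T'$. Put $\eta'(t)=\E(S\one\{J=j\}|T'=t)$ and $\pi'(t)=\PP(J=j|T'=t)$. The $j$-th ball has not moved, so $\eta'p'=\eta_jp$.

Apply Lemma~\ref{Lem:Local} to $(S\one\{J=j\},X')$ with $r=4\rho$ and $\delta=e^{-2\ell}$. We obtain $f$ with $\log\|f\|_\B\leq c\ell^{12}\log\ell$ and
\begin{equation}
\label{eq:LocalPrime}
\E\left[(f-\eta')^2(z+Z)\right]\leq\delta^2\left(\E\,\pi'(z+Z)+e^{-16\rho^2}\right)\leq2\delta^2,\qquad\|z\|\leq4\rho.
\end{equation}
Let $f_j=f\kappa$, which satisfies the first part of \eqref{eq:Goal}. We bound its error on three regions.

Since $\|\mu_i'\|_*=\|\mu_i'\|$, the numbers $\|T'\|_*$ and $\|\mu_J'\|$ differ by at most $R+\|Z\|_*$. Hence
\begin{equation}
\label{eq:Deviation}
\PP\left(\big|\|T'\|_*-\|\mu_J'\|\big|\geq\rho/6\right)\leq2Ne^{-(\rho/6-R)^2/2}\leq\xi:=e^{-\rho^2/80}.
\end{equation}
On $\{J=j\}$ we have $T=T'$ and $\mu_J'=0$. Also, $\eta_j^2(t)\leq\PP(J=j|T=t)$. Therefore
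\begin{equation}
\label{eq:Small}
\int_{\|t\|_*>\rho}\eta_j^2\,p\leq\xi,\qquad\int_{\|t\|_*\geq\rho/6}\pi'p'\leq\xi.
\end{equation}

Next we show that
\begin{equation}
\label{eq:Domination}
p\leq p'\ \text{ on }\{\|t\|_*<2\rho\},\qquad\int_{\|t\|_*<2\rho}(p'-p)\leq\xi.
\end{equation}
If a point $x$ of the $i$-th ball has been moved to $x'$, then $x=x'+av_i$ with $a>0$. For $\|t\|_*<2\rho$ we have $v_i\cdot(t-x')\leq2\rho-3\rho+R<0$, and so $\gamma_x(t)\leq\gamma_{x'}(t)$. This proves the first claim. The integral is at most $\PP(\|\mu_J\|>3\rho,\|T'\|_*<2\rho)$, so the second claim follows from \eqref{eq:Deviation}.

\emph{Step 2: the region $\|t\|_*\leq\rho$.} Here $f_j=f$ and $(\eta_j-\eta')^2p=\eta_j^2(1-p/p')^2p\leq p'-p$. By \eqref{eq:Domination} and the average of \eqref{eq:LocalPrime} over $z\sim P_{X'}$,
\[
\int_{\|t\|_*\leq\rho}(f_j-\eta_j)^2p\leq2\int(f-\eta')^2p'+2\xi\leq4e^{-4\ell}+2\xi.
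\]

\emph{Step 3: the region $\rho<\|t\|_*<2\rho$.} Here $\kappa$ may be large, so we show that $f$ is very small. We bound $\E[(f-\eta')^2(T');\|T'\|_*>\rho]$ in two cases.

If $\|\mu_J\|\leq\rho/3$, then $\|X'\|\leq\rho/2$. The event $\|T'\|_*>\rho$ then forces $v\cdot Z>\rho/2$ for some $v\in\{\pm v_1,\ldots,\pm v_N\}$. On the halfspace $\{t:v\cdot(t-x)>\rho/2\}$ we have $\gamma_x\leq e^{-\rho^2/8}\gamma_{x+\rho v/2}$. By \eqref{eq:LocalPrime} with $z=X'+\rho v/2$, this case contributes at most $4N\delta^2e^{-\rho^2/8}$.

If $\|\mu_J\|>\rho/3$, we use the first inequality in \eqref{eq:LocalPrime} with $z=X'$. Splitting according to whether $\|T'\|_*\geq\rho/6$, and using \eqref{eq:Deviation} and \eqref{eq:Small}, we get $\E[\pi'(T');\|\mu_J\|>\rho/3]\leq2\xi$. So this case contributes at most $\delta^2(2\xi+e^{-16\rho^2})$.

The two contributions add up to at most $\xi$. Since $(\eta')^2\leq\pi'$, \eqref{eq:Small} gives $\int_{\|t\|_*>\rho}f^2p'\leq4\xi$. By \eqref{eq:Small} and \eqref{eq:Domination},
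\[
\int_{\rho<\|t\|_*<2\rho}(f_j-\eta_j)^2p\leq8\|\kappa\|_\B^2\,\xi+2\xi\leq e^{c\ell^9-\ell^{10}/80}.
\]

\emph{Step 4: the region $\|t\|_*\geq2\rho$.} By Lemma~\ref{Lem:Cutoff} and \eqref{eq:Small},
\[
\int_{\|t\|_*\geq2\rho}(f_j-\eta_j)^2p\leq2\|f_j\|_\B^2\,e^{-\ell^{13}}+2\xi\leq3\xi.
\]
Adding the three bounds proves \eqref{eq:Goal}, and hence \eqref{eq:Cover}.

\emph{Step 5: capacity.} Let $\CC=\CC(\K)$, $N=\lceil e^{2\CC+2}\rceil$ and $R^2=8\log(2N)$. Suppose that $\K$ contains $N$ points that are pairwise more than $R$ apart. Nearest neighbor decoding of these points fails with probability at most $Ne^{-R^2/8}=1/2$. Fano's inequality then gives $\CC\geq\frac12\log N-\log2>\CC$, a contradiction. Hence a maximal $R$-separated subset of $\K$ has fewer than $N$ points. The balls of radius $R$ around them cover $\K$, so \eqref{eq:Cover} implies \eqref{eq:CapacityBound}.
\end{proof}

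Combining the two theorems with \eqref{eq:Certificate} gives the auditing guarantee.

\begin{corollary}
\label{Cor:Audit}
Let $\epsilon,\delta\in(0,1/2]$, and let $\K$ lie in a ball of radius $R\geq1$. Suppose that
\begin{equation}
\log k\geq c\min\left\{R^2\log^3\frac{R}{\epsilon\delta},\ \Big(\CC(\K)+\log\frac1{\epsilon\delta}\Big)^{13}\right\}.
\end{equation}
Then, for every data distribution and every $n$, with probability at least $1-\delta$, every adversary has true loss at least $\LL_{k,\mathcal{S}_n}-\epsilon-\sqrt{8\log(2/\delta)/n}$.
\end{corollary}

\subsection{The Capacity Threshold}

The next theorem gives a converse for every $\K$. It also shows that, for the probability of error, the exponent in this converse is attained.

\begin{theorem}
\label{Thm:Capacity}
Let $\K\subset\R^q$ be compact, $\CC=\CC(\K)$ and $0<\epsilon\leq1/2$. Put $\zeta=c_1\sqrt{(\CC+1)/\epsilon}$, where $c_1$ is a sufficiently large absolute constant.
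\begin{itemize}
\item[(a)] If $k\geq e^{\CC+\zeta}$, then for every law of $(S,X)$ on $\{\pm1\}\times\K$ there is $h\in\Hk$ such that $\PP(\sgn h(T)\neq S)$ is within $\epsilon$ of the least possible probability of error.
\item[(b)] If $kq^2\log(2+\Dia(\K))\leq e^{\CC-\zeta}$, then there is a law of $(S,X)$ on $\{\pm1\}\times\K$ with $\LL\leq\epsilon$ such that, for all $h\in\Hk$,
\begin{equation}
L(h)\geq L(\bar h)\geq1-\epsilon\quad\text{and}\quad\PP(\sgn h(T)\neq S)\geq1/2-\epsilon.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}
\label{eq:Dispersion}
\Var\,\imath(x,x+Z)\leq c(\CC+1)\qquad\text{for all }x\in\K.
\end{equation}
The function $\varphi(z)=-\imath(x,x+z)=\log\int e^{(y-x)\cdot z-\|y-x\|^2/2}\dd P^*(y)$ is convex. It satisfies $\E e^{\varphi(Z)}=1$ and, by Proposition~\ref{Prop:Shannon}(a), $-\CC\leq\E\varphi(Z)\leq0$. Let $\psi$ be given by Proposition~\ref{Prop:Gauss}(c), and put $a=\sqrt{|\psi(0)|+2}$. By Markov's inequality, $\psi(u)\leq-\log\PP(G\geq u)\leq u^2+2$ for $u\geq0$. Hence $\psi(u)-\psi(0)\leq2u^2$ for $u\geq a$. Since $\psi$ is convex and nondecreasing,
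\[
|\psi(u)-\psi(0)|\leq2a|u|+2u^2\qquad\text{for all }u\in\R.
\]
Taking expectations at $u=G$ gives $a^2-2\leq\CC+2a+2$, so $a^2\leq c(\CC+1)$. Taking second moments now gives \eqref{eq:Dispersion}.

(a) Let $\tau=\CC+\zeta/2$ and $\tilde\gamma_x=\gamma_x\one\{\gamma_x\leq e^\tau p^*\}$. By \eqref{eq:Dispersion} and Chebyshev's inequality, $\int(\gamma_x-\tilde\gamma_x)\leq\epsilon/4$ for all $x\in\K$. Let $A=\E[S\gamma_X]$ and $\hat A=\frac1k\sum_iS_i\gamma_{X_i}$, where the $(S_i,X_i)$ are $k$ independent copies of $(S,X)$. With $p$ the density of $T$,
\[
\E\int|\hat A-A|\leq\frac\epsilon2+\int\sqrt{\frac{\E\tilde\gamma_X^2}{k}}\leq\frac\epsilon2+\sqrt{\frac{e^\tau}{k}}\int\sqrt{p^*p}<\epsilon.
\]
The classifier $\sgn A$ is optimal, and the excess error of $\sgn\hat A$ is at most $\int|\hat A-A|$. Fix a realization for which this is less than $\epsilon$. The function $\hat A/\gamma$ is a linear combination of $k$ exponentials $e^{X_i\cdot t}$. Since $e^u=\lim_{b\to\infty}e^b(1+\sigma(u-b))/2$, it is a pointwise limit of elements of $\Hk$. It is also analytic, so it is either identically zero or nonzero almost everywhere. In the first case take $h=0$, and in the second use dominated convergence.

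(b) Let $M=\lceil e^{\CC-\zeta/2}\rceil$. Apply Proposition~\ref{Prop:Shannon} with $\tau=\CC-\zeta/4$, together with \eqref{eq:Dispersion} and Chebyshev's inequality. We obtain $x_1,\ldots,x_M\in\K$ with decoding error at most $\epsilon/4$. For any signs $s_1,\ldots,s_M$, the pair $(S,X)=(s_J,x_J)$ then has $\LL\leq\epsilon$.

Round each $x_j$ to a point $y_j$ of a cubic grid of mesh $\epsilon/(4\sqrt q)$, so that $\int|\gamma_{x_j}-\gamma_{y_j}|\leq\|x_j-y_j\|\leq\epsilon/4$. In suitable affine coordinates, $y_j\in\{0,\ldots,m\}^q$ with $m\leq1+4\sqrt q\Dia(\K)/\epsilon$. After clearing positive denominators, $h(y_j)$ is a polynomial of degree at most $k(qm+1)+1$ in the $k(q+2)+1\leq M$ variables $w_i$, $e^{-b_i}$ and $e^{-a_{il}}$. By Proposition~\ref{Prop:Warren}, the logarithm of the number of vectors $(\sgn h(y_j))_{j\in[M]}$ is at most
\[
c\,kq^2\log(2+\Dia(\K))\,\frac{\CC+1}{\epsilon}<\frac{M\epsilon^2}{32},
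\]
provided that $c_1$ is large. By Hoeffding's inequality and the union bound, there are signs such that $\frac1M\sum_js_j\sgn h(y_j)\leq\epsilon/4$ for all $h\in\Hk$.

Since $\Hk$ is translation invariant, conditioning on $Z$ gives $\E[S\sgn h(y_J+Z)]\leq\epsilon/4$. Hence $\E[S\sgn h(T)]\leq\epsilon/2$ for all $h\in\Hk$, which gives the bound on the probability of error. Finally, $\bar h=\frac12\int_{-1}^1\sgn(h-u)\dd u$ and $h-u\in\Hk$. Thus $L(\bar h)\geq1-2\E[S\bar h(T)]\geq1-\epsilon$.
\end{proof}

{\bf Remark.} Under the law in (b), $\liminf_n\LL_{k,\mathcal{S}_n}\geq1-\epsilon$ almost surely. The audit therefore reports almost perfect privacy for a release that almost determines $S$. Some correction factor in (b) is necessary. If $\K$ consists of $q$ sufficiently long orthogonal vectors, then $\CC$ is close to $\log q$, yet one neuron suffices.

\section{Applications}

\subsection{The Gaussian Mechanism with Clipping}

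A common release mechanism clips a representation to norm $R\geq1$, measured in noise standard deviations, and then adds noise. Let $\K$ be the corresponding ball, and take $q=\lceil R^4\rceil$ and $a=R/\sqrt q$. The uniform input on $\{\pm a\}^q$ and the inequality $\log\cosh u\leq u^2/2$ give
\[
\CC(\K)\geq q\left(a^2-\E\log\cosh(a^2+aG)\right)\geq(R^2-1)/2.
\]
We apply Theorem~\ref{Thm:Capacity}(b) with accuracy $1/5$, and Theorem~\ref{Thm:Ball}. For all $0<\epsilon\leq1/2$, they give
\begin{equation}
R^2/2-cR\leq\log k^*(\K,\epsilon)\leq cR^2\log^3(R/\epsilon).
\end{equation}
The upper bound holds in every dimension. An auditor can thus choose the width from the clipping radius and the noise level alone.

\subsection{Gaussian Mixtures}

Suppose that, given $S$, the release is a mixture of Gaussians, with $N$ components in total and a common nonsingular covariance. By \eqref{eq:Cover} with $R=0$, width $\exp(c\log^{13}(N/\epsilon))$ gives $L(h)-\LL\leq\epsilon$. No assumption is made on the dimension, the weights, or the positions of the means. We now show that this width cannot be made polynomial in $N/\epsilon$.

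Let $q=N$ and $R=\sqrt{2\log N}$, and let $S$ be uniform. If $S=1$, put $X=0$. If $S=-1$, let $X$ be uniform on $\{Re_1,\ldots,Re_N\}$, where the $e_i$ are the coordinate vectors. This set of $N+1$ points has capacity at most $\log(N+1)$.

\begin{theorem}
\label{Thm:Mixture}
Let $N$ be sufficiently large, and let $m\in[N]$ be even. For the distribution above and every $h\in\Hk$,
\begin{equation}
L(h)-\LL\leq(mR^5)^{-m}\quad\Longrightarrow\quad k\geq\left(\frac{N}{m^2R^5}\right)^m.
\end{equation}
In particular, $L(h)-\LL\leq1/N$ requires $k\geq N^{\log N/(5\log\log N)}$.
\end{theorem}

\begin{proof}
Let $Y(u)=e^{Ru-R^2}$, so that $\E Y(G)=1/N$, and let $\phi_\lambda=e^{-\lambda Y}$. Then
\begin{equation}
\label{eq:Posterior}
P(t):=\frac{1+\eta(t)}2=\frac1{1+\sum_iY(t_i)}=\int_0^\infty e^{-\lambda}\prod_{i=1}^N\phi_\lambda(t_i)\dd\lambda.
\end{equation}
Let $b_d(\lambda)=\E[\phi_\lambda(G)\He_d(G)]/\sqrt{d!}$, and suppose that $\lambda\in[1,2]$. By Jensen's inequality, $b_0\geq e^{-2/N}$. We have $\phi_\lambda\leq1/e$ on $[R,\infty)$ and $\phi_\lambda\geq0.9$ on $(-\infty,0]$. Since $\PP(G\geq R)\geq c/(NR)$, it follows that $\sum_{d\geq1}b_d^2\geq c/(NR)$. On the other hand,
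\[
\sum_ddb_d^2=\E\phi_\lambda'(G)^2\leq\frac{2R^2}N,\qquad|b_1|\leq\E|\phi_\lambda'(G)|\leq\frac{2R}N,\qquad|b_2|\leq\E|\phi_\lambda''(G)|\leq\frac{2R^2}N.
\]
Thus the degrees between $3$ and a large constant multiple of $R^3$ carry mass at least $c/(NR)$. Averaging over $\lambda$, we find one $d\geq3$ with $\int_1^2b_d(\lambda)^2\dd\lambda\geq c/(NR^4)$.

Write $\hat f(\alpha)$ for the coefficient of $f$ at the multi-index $\alpha$ in the orthonormal Hermite basis of $L^2(\gamma)$. Let $A\subseteq[N]$ have $m$ elements. Since $m$ is even, \eqref{eq:Posterior} and Jensen's inequality give
\[
\hat P(d\one_A)=a:=\int_0^\infty e^{-\lambda}b_d^m\,b_0^{N-m}\dd\lambda\geq e^{-4}\left(\frac c{NR^4}\right)^{m/2}.
\]
Put $K=\binom Nm\geq(N/m)^m$ and $\epsilon=(mR^5)^{-m}$. For large $N$ we have $Ka^2\geq16\epsilon$.

Suppose that $L(h)-\LL\leq\epsilon$, and let $f=(1+h)/2\in\Hk$. Since $P_T\geq\gamma/2$, we have $\|f-P\|_{\gamma,2}\leq\sqrt\epsilon$, and so $\|f\|_{\gamma,2}\leq2$. Define a matrix indexed by the $m$-element subsets of $[N]$:
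\[
H_{A,B}=\sqrt{\frac{\alpha!}{(d!)^m}}\,\hat f(\alpha),\qquad\alpha=\one_A+(d-1)\one_B.
\]
For a ridge function with direction $v$, the coefficients of total degree $dm$ are proportional to $v^\alpha/\sqrt{\alpha!}$. Hence each neuron contributes a matrix of rank at most one, and $H$ has rank at most $k$.

Because $d\geq3$, the multi-index $\alpha$ determines $(A,B)$. Also, $\alpha!\leq(d!)^m$. So the Frobenius norm of $H$ is at most $2$, while
\[
\tr H=\sum_A\hat f(d\one_A)\geq Ka-\sqrt{K\epsilon}\geq Ka/2.
\]
Therefore $k\geq(\tr H)^2/\|H\|_{\rm F}^2\geq K^2a^2/16\geq K\epsilon$, which is the stated bound. For the last claim, take the largest even $m\leq\log N/(4\log\log N)$, for which $(mR^5)^m\leq N$.
\end{proof}

\subsection{Comparison with Barron-Type Guarantees}

Suppose that the mixture in Theorem~\ref{Thm:Mixture} satisfies $\inf_{h\in\Hk}L(h)-\LL\leq B/\sqrt k$ for all $k$. Taking $\epsilon=(mR^5)^{-m}$ and $k=\lfloor B^2/\epsilon^2\rfloor+1$ in the theorem gives
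\begin{equation}
B^2\geq\left(\frac N{m^4R^{15}}\right)^m-1.
\end{equation}
For even $m$ close to $N^{1/5}$ and large $N$, this yields $B\geq\exp(N^{1/5})$. A guarantee of this form therefore says nothing until the width is doubly exponential in the capacity. By Theorem~\ref{Thm:Ball}, width $N^{O((\log\log N)^3)}$ already achieves any fixed accuracy.

\section{Concluding Remarks}

Once Gaussian noise is added to the output of a model, the failure of a sufficiently wide two-layer network rules out every adversary, with no assumption on the data. A sufficient width can be read off from the capacity of the release. An exponential dependence on capacity is necessary, so a designer who wants a conclusive audit of moderate size must keep the capacity small.

Some questions remain open. The exponent $13$ in \eqref{eq:CapacityBound} has not been optimized, and Theorem~\ref{Thm:Mixture} only shows that it cannot be less than $2$. We do not know whether $\log k^*=O(\CC+1)$ for each fixed $\epsilon$. Finally, as in \cite{dkls}, the certificate assumes that the empirical loss is minimized over $\Hk$; we have not addressed the cost of this minimization.

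\end{document}
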